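# Sparse Subspace Clustering without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the clustering of data from many dependent linear or affine subspaces. For independent subspaces, $\ell_1$ minimization is known to connect only points of the same subspace, however small the angles between the subspaces are. For dependent subspaces, the known guarantees for $\ell_1$ minimization need large angles. We show that the sparse representation of a point carries usable information about its subspace whatever the rest of the data looks like, and that reweighting the data amplifies this information. As a result, any polynomial number of disjoint subspaces of equal dimension can be recovered exactly in polynomial time. The angles are arbitrary, each subspace may carry any log-concave distribution, and almost all points may be outliers. The method extends to noisy data. It also extends to arbitrary distributions with a Gaussian perturbation, if every constant number of the subspaces are independent.

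## 1. Introduction

In subspace clustering one observes unlabeled points from $n$ unknown subspaces of $\mathbb R^D$ and must recover the subspaces and the labels. Elhamifar and Vidal [13] proposed writing each point as the combination of the others that has the least $\ell_1$ norm. They proved that if the subspaces are independent, this combination uses only points with the correct label.

Their theorem has no condition on angles, but independence forces $D\ge nd$ for subspaces of dimension $d$. Their aim was to avoid the exponential cost of earlier methods, and their experiments succeeded on dependent subspaces too. We ask whether sparse representation can cluster many dependent subspaces in polynomial time, still with no condition on angles. A case to keep in mind is $n=d^{100}$ nearly parallel subspaces of $\mathbb R^{2d}$, any two of which meet only at the origin.

**Prior work on dependent subspaces.** Existing guarantees fall into four groups.

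Sampling and algebraic methods need no angles, but RANSAC [15] is exponential in $d$ and GPCA [25] is exponential in $n$. Methods that lift the data by polynomials of fixed degree [4, 6] run in polynomial time. When $D=O(d)$, however, they need degree of order $\log n$.

Methods based on pairwise similarities are efficient, but need separation. The condition of [14] bounds the smallest principal angle. Those of [19, 24] assume uniformly distributed points and normalized affinities that tend to zero as the data set grows.

Robust methods treat all other subspaces as outliers. Hardt and Moitra [17] recover a subspace that holds more than a fraction $d/D$ of the points, and give evidence of worst-case hardness below that fraction.

List-decoding methods [2, 10, 23] allow any inlier fraction $\alpha$. In polynomial time they reach Frobenius error $O(1/\alpha)$ or $\mathrm{poly}(1/\alpha)$, which says nothing about a subspace once $1/\alpha\ge\sqrt d$. Small error costs time $D^{\mathrm{poly}(1/\alpha)}$. Higher-degree versions of these moment methods may also apply to log-concave data, although we know of no such result. They need moment bounds that our second data model lacks.

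**Paper contributions.** We give one algorithm with the following guarantees, for $n$, $D$ and $1/\alpha$ bounded by any fixed power of $d$.

– For log-concave inliers and an arbitrary outlier distribution, it lists a subspace of dimension at most $(1+\varepsilon)d$ that contains the true one. It also estimates the shape of the inliers (Theorem 1).

– For arbitrary inliers with a Gaussian perturbation of relative size $\sigma$, it lists such a subspace of dimension $O(d/\sigma^6)$. Only second moments are assumed (Theorem 1).

– It recovers the number of subspaces, the subspaces and all labels exactly. In the first model, disjointness can replace independence. In the second, it is enough that every $O(\sigma^{-6})$ subspaces be independent (Theorem 2).

– It clusters noisy log-concave components whose shapes differ in a constant fraction of the directions (Theorem 3).

Several ingredients come from earlier work. Weighing the cost of a representation against a Gaussian maximum follows [24]. Radial isotropy [16] was applied to subspace recovery in [17]. We also use the entropy potential of multiplicative weights [1], reweighting by squares of linear forms [3], and the description-length argument of adaptive data analysis [12].

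## 2. Data models and tools from convex geometry

### 2.1. Points in a single subspace

Let $\mu$ be a distribution whose support spans a $d$-dimensional subspace $S\subset\mathbb R^D$. We write its points as $y=Bx$, where $B:\mathbb R^d\to S$ is an unknown isomorphism of arbitrary condition number. We consider two models.

– $\mu$ is *log-concave* if it has a log-concave density on the affine hull of its support. Examples are Gaussians and uniform distributions on convex bodies, with any mean. We choose $B$ so that $\mathbb E xx^\top=I$, and we set $\sigma=1$.

– $\mu$ is *$\sigma$-smoothed*, where $0<\sigma\le1$, if $x=u+\sigma g$. Here $g$ is standard Gaussian and $u$ is any independent vector with $\mathbb E uu^\top\preceq I$.

In both models every proper subspace of $S$ has measure zero, so samples are in general position almost surely.

We use three known facts, in which $c$ and $C$ are absolute constants.

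**Fact 1** (Borell's lemma [5]). *For log-concave $x$ and any matrix $F$, $\mathbb E\|Fx\|^4\le C(\mathbb E\|Fx\|^2)^2$.*

**Fact 2** ([20], with the exponential concentration implied by a Poincaré inequality [5]). *Let $x\in\mathbb R^d$, $d\ge2$, be log-concave with covariance at most $I$, and let $f$ be 1-Lipschitz. Then $\operatorname{Var}f(x)\le C\log d$ and $\mathbb P(|f(x)-\mathbb Ef(x)|\ge s)\le Ce^{-cs/\sqrt{\log d}}$.*

**Fact 3** ([21] with [7, 22]). *Let $x_1,\dots,x_k\in\mathbb R^h$ be independent copies of a log-concave vector with mean zero and covariance $I$. The Wasserstein distance $W_2$ between $k^{-1/2}\sum_a x_a$ and the standard Gaussian is at most $C\sqrt{h/k}$.*

To obtain Fact 3, we use the bound of Klartag and Lehec [21] that the squared $H^{-1}$ norms of the coordinate functions sum to at most $Ch$. Equivalently, there is a Stein kernel with mean squared Frobenius norm at most $Ch$. Summing divides the squared Stein discrepancy by $k$, and this discrepancy dominates $W_2$ [7, 22].

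There is an absolute $c_0>0$ such that, in both models and for all nonzero matrices $F,F'$,

$$\mathbb P\left(\frac{\|Fx\|^2}{\|F\|_F^2}\ge c_0\sigma^2\frac{\|F'x\|^2}{\|F'\|_F^2}\right)\ge c_0. \tag{1}$$

To see this, bound $\|F'x\|$ above by Markov's inequality, and bound $\|Fx\|$ below by Fact 1 and the Paley–Zygmund inequality. In the smoothed model, Anderson's inequality first lets us replace $Fx$ by $\sigma Fg$.

### 2.2. Points in a union of subspaces

The data are independent samples from a distribution $\mathcal P$ on $\mathbb R^D\setminus\{0\}$. To study one subspace we write

$$\mathcal P=\alpha\mu+(1-\alpha)\mu', \tag{2}$$

and call the samples from $\mu$ *inliers*. The distribution $\mu'$ is arbitrary and may depend on $\mu$. It accounts for all other subspaces and all outliers.

Our tool for removing the dependence on angles is the following algorithmic form of Forster's theorem.

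**Fact 4** ([8]; see also [11, 17]). *Given nonzero points $y_1,\dots,y_N$ in an $r$-dimensional space $V$, a probability vector $w$ and $\zeta>0$, a deterministic algorithm running in time $\mathrm{poly}(N,r,1/\zeta)$ finds one of the following: a proper subspace $H\subset V$ with $w(H)\ge1/(2r)$, or an isomorphism $A:V\to\mathbb R^r$ with*

$$\sum_i w_i\,z(y_i)z(y_i)^\top\preceq\frac{1+\zeta}{r}I,\qquad z(y)=\frac{Ay}{\|Ay\|}. \tag{3}$$

## 3. Subspace recovery via reweighted sparse representation

In this section we recover one component of (2). We first give the algorithm and show that it progresses whenever it picks a point correlated with the inliers. We then show that sparse representation supplies such points, and that a single vector can be represented in every round.

### 3.1. The algorithm

Fix $K\ge1$ and $0<\varepsilon\le1$. In the smoothed model take $\varepsilon=1$. Assume $D\le d^K$ and $\alpha=d^{-K}$, which also covers larger inlier fractions. Put

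$$\delta=\varepsilon^2/200,\qquad N=\lceil d^{64(K+10)/\delta^2}\rceil,\qquad \ell=\sqrt{2\log N}.$$

A small step size $\eta$ and a large integer $k$, both depending only on $\varepsilon$, are chosen below. One *run* is as follows.

1. Draw *reference points* $y_1,\dots,y_N$, and set $w_i=1/N$ and $V=\mathbb R^D$. Draw further points $v_1,\dots,v_{2k}$ and form the *pivot* $p=\sum_a(-1)^av_a$.

2. Repeat for $R=\lceil\log^2d\rceil$ rounds:

   (a) *Balance.* Apply Fact 4 with $\zeta=1/d$. If it returns $H$ and $v_1\in H$, replace $V$ by $H$ and delete the reference points outside $H$. If it returns $H$ and $v_1\notin H$, halve the weights in $H$. Renormalize and repeat until it returns $A$. Add $(V,A)$ to the output list, and let $r=\dim V$.

   (b) *Form a dictionary.* Draw $N$ new points. The columns $z_j$ of $Z$, called *atoms*, are the vectors $z(y)$ of those new points that lie in $V$.

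   (c) *Choose an atom $q$.* With probability $1/3$, choose it uniformly. Otherwise solve one of the following two programs, each with probability $1/3$, and take $q=z_j$ with probability $|c_j|/\|c\|_1$:
   $$\min\|c\|_1\quad\text{subject to}\quad z(p)=Zc, \tag{4}$$
   $$\min\ \lambda\|c\|_1+\tfrac12\|z(p)-Zc\|^2. \tag{5}$$
   In (5), $\lambda=t\ell/\sqrt r$, where $t=(1+5\delta)2^i$ and $i\ge0$ is drawn with probability $2^{-i-1}$.

   (d) *Reweight.* Multiply each $w_i$ by $1-\eta+\eta r\langle z(y_i),q\rangle^2$ and renormalize.

A run is abandoned if a step is undefined or if step (a) takes more than $D^2$ iterations. We count arithmetic operations on real numbers, and treat each convex program as one polynomial-time call. Program (4) is the one of [13]. We write $\|\cdot\|_*$ for the nuclear norm.

**Theorem 1** *Fix $K,\varepsilon,\sigma$ and let $d$ be sufficiently large. After $d^{O(1)}$ independent runs, with probability at least $1-e^{-d}$, the list contains a pair $(V,A)$ such that $S\subset V$ and the following holds.*

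*(i) If $\mu$ is $\sigma$-smoothed, then $\dim V\le C_0d/\sigma^6$, where $C_0$ is absolute.*

*(ii) If $\mu$ is log-concave, then $\dim V\le(1+\varepsilon)d$. Moreover, with $\Sigma=\mathbb E_\mu yy^\top$ and $\Theta=A\Sigma A^\top/\operatorname{tr}(A\Sigma A^\top)$,*

$$\|\Theta-I/r\|_*\le\varepsilon,\qquad \|\Theta\|_F\le d^{-1/4}. \tag{6}$$

*The exponent of the running time depends only on $K,\varepsilon,\sigma$.*

The dimension bound in (ii) follows from (6). Indeed, $\Theta$ has rank $d$ and trace one, so $\|\Theta-I/r\|_*\ge2(r-d)/r$.

The proof occupies the rest of this section. Asymptotic notation refers to $d\to\infty$ with $K,\varepsilon,\sigma$ fixed, uniformly in everything else. A quantity is *negligible* if it is $O(\exp(-d^{a}))$ for a fixed $a>0$.

A *state* is a triple $(V,w,A)$ satisfying (3) and $S\subset V$. For a state, put

$$M=AB/\|AB\|_F,\qquad \Gamma=M^\top M,\qquad X_j=r\|M^\top z_j\|^2,\qquad X=r\|M^\top q\|^2.$$

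An inlier has $z(y)=Mx/\|Mx\|$. In the log-concave model, $\Theta=MM^\top$. We call the state *flat* if $\|\Gamma\|_F\le d^{-1/4}$. In that case $\|M\|\le d^{-1/8}$.

### 3.2. Reweighting by a useful atom

Let $\mathcal I$ index the inliers among the reference points, and let $m=|\mathcal I|$. We measure progress by the relative entropy

$$\Psi=\frac1m\sum_{i\in\mathcal I}\log\frac1{mw_i}\ \ge0.$$

With probability $1-o(1)$ the reference points have the following three properties, which we assume from now on.

– We have $m\ge\alpha N/2$, so initially $\Psi\le\log(2/\alpha)$.

– The inliers are in general position.

– For all $M$ and unit $q$, the average of $\log(1-\eta+\eta Y)$ over $\mathcal I$ is within $o(1)$ of its expectation, where $Y=r\langle q,Mx\rangle^2/\|Mx\|^2$.

The last property is the Vapnik–Chervonenkis bound [9]. These functions take values in $[-1,\log D]$, their level sets are quadratic inequalities in $x$ and have VC dimension at most $d^2$, and $m\ge d^{10}$.

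Let $X_0=C(\varepsilon)/\sigma^2$, with $C(\varepsilon)$ large. Call an atom *useful* if $X\ge X_0$. If $\mu$ is log-concave and the state is flat, call it useful as soon as $X\ge1+\delta$.

**Lemma 1** *For suitable $\eta$ and $C(\varepsilon)$ there is a constant $c_1>0$ such that reweighting by a useful atom decreases $\Psi$ by at least $c_1\log X$.*

**Proof.** By (3), the normalizing factor in step (d) is at most $1+1/d$. Hence $\Psi$ decreases by at least $\mathbb E\log(1-\eta+\eta Y)-o(1)$.

Suppose first that $\mu$ is log-concave, the state is flat and $X\ge1+\delta$. Let $\chi$ be the indicator of $\|Mx\|^2\le1+\delta/4$. By Fact 2, $\chi=0$ has negligible probability. We have

$$Y\ge Y':=(1+\delta/2)\,\chi\,\langle q,Mx\rangle^2/\|M^\top q\|^2.$$

Fact 1 gives $\mathbb EY'=1+\delta/2-o(1)$ and $\mathbb EY'^2\le C$. Since $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, the decrease is at least $\eta\delta/2-C\eta^2-o(1)$. This exceeds $\eta\delta/4$ when $\eta$ is a small multiple of $\delta$, which settles the range $1+\delta\le X\le X_0$.

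In any state and either model, (1) gives $Y\ge c_0\sigma^2X$ with probability at least $c_0$. So the decrease is at least

$$\log(1-\eta)+c_0\log(1+\eta c_0\sigma^2X)-o(1).$$

If $C(\varepsilon)$ is large, this is at least $c_1\log X$ for all $X\ge X_0$. ∎

### 3.3. Sparse representation of smoothed data

Assume that $v_1,\dots,v_{2k}$ are inliers, and write $p=\sqrt{2k}\,Bx_p$. In the smoothed model, $x_p=u_p+\sigma g_p$ with $g_p$ standard Gaussian and $\mathbb E\|u_p\|^2\le d$. In that model we condition on a value of $u_p$ with $\|u_p\|\le2\sqrt d$, an event of probability at least $3/4$.

We call a state *productive* if one can designate *good* dictionaries, and for each good dictionary a set of *typical* pivots, so that:

(P1) A new dictionary is good with probability at least $1/2$.

(P2) For each good dictionary, an independent pivot fails to be typical with negligible probability.

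(P3) For each good dictionary and typical pivot, step (c) satisfies $\mathbb E[X\mathbf 1\{q\text{ is useful}\}]\ge\delta/3$.

To verify (P3) we use the following elementary implication, valid for $a\ge1$ and $b>0$:

$$\mathbb E\sqrt X\ge a+b\quad\Longrightarrow\quad\mathbb E[X\mathbf 1\{X\ge a^2\}]\ge ab. \tag{7}$$

We also use a bound on Gaussian maxima. Let $\xi=MQg$, where $Q$ is an orthogonal projector and $g$ is standard Gaussian, independent of $Z$. A union bound gives, with probability $1-o(1)$,

$$|\langle z_j,\xi\rangle|\le(1+\delta)\,\ell\sqrt{X_j/r}\quad\text{for all }j. \tag{8}$$

**Proposition 1** *In the smoothed model, every flat state with $r>C_0d/\sigma^6$ is productive.*

**Proof.** We first show that the inliers give a cheap representation. Fix a unit vector $\theta\in\mathbb R^d$. We have $\|Mu\|\le2$ with probability at least $3/4$, while $\|Mg\|>2$ has negligible probability. Given $u$, the variable $\langle\theta,g\rangle$ has the sign of $\langle\theta,u\rangle$ and magnitude at least $\ell/2$ with probability at least $N^{-1/4}/(C\ell)$. Hence a sample from $\mathcal P$ is an inlier satisfying

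$$\|Mx\|\le4,\qquad|\langle\theta,x\rangle|\ge\sigma\ell/2$$

with probability at least $N^{-1/2}$.

As $\theta$ varies, these events have VC dimension $O(d)$. By the net theorem of [18], with probability $1-o(1)$ the dictionary contains such an inlier for every $\theta$. We then call it good, which gives (P1).

For a good dictionary, the symmetric convex hull of the inliers with $\|Mx\|\le4$ contains the ball of radius $\sigma\ell/2$. Suppose $\|g_p\|\le2\sqrt d$, so that $\|x_p\|\le4\sqrt d$. Rescale the solution of (4) so that $Zc=Mx_p$, which does not change the law of $q$. By optimality,

$$\|c\|_1\le32\sqrt d/(\sigma\ell). \tag{9}$$

Next we show that a representation this cheap must use correlated atoms. Let $Q$ project onto $(\Gamma u_p)^\perp$. Let $G$ be the set of $g$ for which $\xi=MQg$ satisfies (8), $\|\xi\|\ge0.9$ and $\|Mg-\xi\|\le0.1$. By flatness, $G$ has Gaussian measure $1-o(1)$.

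Call the pivot typical if $\|g_p\|\le2\sqrt d$ and $\|g_p-g\|\le d^{1/10}$ for some $g\in G$. Gaussian concentration gives (P2). For such a $g$ we have $\|M(g_p-g)\|=o(1)$ and $\langle Mu_p,\xi\rangle=0$. Therefore

$$\sigma/2\le\sigma\langle Mg_p,\xi\rangle=\langle Zc,\xi\rangle\le2\ell\sum_j|c_j|\sqrt{X_j/r}.$$

Together with (9), this gives $\mathbb E\sqrt X\ge\sigma^2\sqrt{r/d}/128$ when (4) is used. For large $C_0$ this is at least $2\sqrt{X_0}$, and (7) gives (P3). ∎

### 3.4. Sparse representation of log-concave data

To reach dimension $(1+\varepsilon)d$, we cannot lose constant factors. The next lemma shows that log-concave atoms represent a Gaussian vector at the cost that matches (8).

**Lemma 2** *Let $\mu$ be log-concave and the state flat. Let $\Phi$ be symmetric, with $\|\Phi\|\le3/2$ and $\|\Phi\|_F\ge d^{1/10}/2$. With probability $1-o(1)$ over the dictionary and an independent standard Gaussian $g$, there is $c'$ with*

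$$\|c'\|_1\le(1+4\delta)\|\Phi\|_F/\ell,\qquad\|Zc'-M\Phi g\|\le d^{-1/9}. \tag{10}$$

**Proof.** We tilt the inliers exponentially towards $\Phi g$. Put $\tau=(1-\delta)\ell/\|\Phi\|_F$ and $F=\tau\Phi$, so that $d^{-1/2}\le\tau\le2\ell d^{-1/10}$. Let $\tilde x$ be $x$ times an independent random sign. Let $\chi$ be the indicator of

$$\|Fx\|\le(1-\delta/2)\ell,\qquad\|Mx\|\le1+\delta.$$

By Fact 2, $\chi=0$ has negligible probability. Define

$$\omega=\chi\exp\big(\langle g,F\tilde x\rangle-\|F\tilde x\|^2/2\big).$$

*The population average.* Let primes refer to an independent copy of $\tilde x$, and put $s=\langle F\tilde x,F\tilde x'\rangle$. Then $\mathbb E_g\omega=\chi$, $\mathbb E_g[\omega g]=\chi F\tilde x$ and $\mathbb E_g[\omega\omega']=\chi\chi'e^s$. Hence

$$\mathbb E_g\|\mathbb E_x[\omega M\tilde x]-MFg\|^2=\mathbb E[\chi\chi'\langle M\tilde x,M\tilde x'\rangle e^s]-2\mathbb E[\chi\,\tilde x^\top\Gamma F^2\tilde x]+\operatorname{tr}(\Gamma F^2). \tag{11}$$

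Write $e^s=1+s+\rho(s)$. Removing $\chi,\chi'$ from the polynomial terms changes them negligibly. Those terms then cancel, because $\mathbb E\tilde x=0$ and $\mathbb E\tilde x\tilde x^\top=I$. Only the term containing $\rho(s)$ remains.

When $\chi\chi'=1$ we have $e^{|s|}\le N^2$ and $\|F^2\tilde x'\|\le2\tau\ell$. By Fact 2, the event $|s|>1$ therefore contributes negligibly. For $|s|\le1$ we have $0\le\rho(s)\le s^2$. Cauchy–Schwarz and Fact 1 now bound (11) by $C\|\Gamma\|_F\tau^2\ell^2$ plus a negligible term, which is $o(\tau^2d^{-2/9})$. The same expansion gives $\mathbb E_g(\mathbb E_x\omega-1)^2=o(1)$.

*The sample average.* Let $\bar\omega=\omega\mathbf 1\{\omega\le N^{1-\delta/4}\}$. Fix $\tilde x$ with $\chi=1$. Under the law of $g$ reweighted by $\omega$, the variable $\log\omega$ is Gaussian, with mean at most $(1-\delta/2)\log N$ and variance at most $2\log N$. Thus

$$\mathbb E(\omega-\bar\omega)\le N^{-\delta^2/64}\le d^{-10}.$$

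Summing over the inliers of the dictionary, define

$$U=\frac1{\alpha N}\sum_j\bar\omega_jM\tilde x_j,\qquad W=\frac1{\alpha N}\sum_j\bar\omega_j.$$

Given $g$, their means are $\mathbb E_x[\bar\omega M\tilde x]$ and $\mathbb E_x\bar\omega$. Their variances, averaged over $g$, are at most $4N^{-\delta/4}/\alpha\le4d^{-10}$. By Markov's inequality, $\|U/\tau-M\Phi g\|\le d^{-1/9}$ and $W\le1+\delta/2$ with probability $1-o(1)$.

Finally, $U/\tau=Zc'$ with $\|c'\|_1\le(1+\delta)W/\tau$, which gives (10). ∎

**Proposition 2** *In the log-concave model, for $k$ large enough, every flat state with $\|\Theta-I/r\|_*>\varepsilon$ is productive.*

**Proof.** Let $L=L(\delta)$ be large, and call an eigenvalue of $\Gamma$ *heavy* if it exceeds $L/r$. In each of two cases below we choose a spectral projector $P$ of $\Gamma$, of rank $h\ge d^{1/5}$. We also choose a symmetric $\Phi=P\Phi P$ that commutes with $\Gamma$ and has eigenvalues in $[1/2,3/2]$ on the range of $P$. We first define good dictionaries and typical pivots for any such choice.

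Let $G$ be the set of $g$ in the range of $P$ for which (10) holds, $\xi=Mg$ satisfies (8), and

$$\big|\|\xi\|^2-\operatorname{tr}(\Gamma P)\big|\le d^{-1/9},\qquad\big|\langle\xi,M\Phi g\rangle-\operatorname{tr}(\Gamma\Phi)\big|\le d^{-1/9}.$$

Call the dictionary good if $G$ has Gaussian measure at least $1/2$. Both quadratic forms above have variance $O(d^{-1/2})$, so Lemma 2 gives (P1).

Call the pivot typical if, for some $g\in G$,

$$\|Px_p-g\|\le\delta\sqrt{h/L},\qquad\big|\|Mx_p\|-1\big|\le d^{-1/20},\qquad\|M(I-P)x_p\|\le\|M(I-P)\|_F+d^{-1/20}. \tag{12}$$

The vector $x_p$ is a normalized sum of $k$ independent, centered, log-concave vectors with covariance $I-bb^\top$, where $b=\mathbb Ex$. By Fact 3, $Px_p$ is within $C\sqrt{h/k}+1$ of the standard Gaussian in $W_2$, where the added $1$ accounts for $bb^\top$.

The Gaussian mean of $\operatorname{dist}(\cdot,G)$ is $O(1)$. So for $k$ a large multiple of $L/\delta^2$ we have $\mathbb E\operatorname{dist}(Px_p,G)\le\frac\delta2\sqrt{h/L}$. Also $\mathbb E\|Mx_p\|^2=1-O(d^{-1/4})$. Fact 2 now shows that each condition in (12) fails with negligible probability. This is (P2).

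For (P3), fix $g\in G$ satisfying (12), let $c$ solve (5), and put $\nu=z(p)-Zc$. Optimality gives

$$\|\nu\|\le1,\qquad\|Z^\top\nu\|_\infty\le\lambda,\qquad\lambda\|c\|_1=\langle\nu,Zc\rangle\le1/4.$$

The last inequality holds because $\nu+Zc$ is a unit vector. Using (10) and (8), we obtain

$$\langle\nu,M\Phi g\rangle\le(1+4\delta)\,t\,\|\Phi\|_F/\sqrt r+d^{-1/9}, \tag{13}$$

$$\langle Zc,\xi\rangle\le(1+\delta)\,\ell\sum_j|c_j|\sqrt{X_j/r}. \tag{14}$$

*Case 1: the heavy eigenvalues sum to at most $\delta^2$.* Let $P$ correspond to the other eigenvalues. Flatness gives $h\ge(1-\delta^2)d^{1/4}$.

Let $a_1,\dots,a_r$ be the eigenvalues of $r\Theta$, with the heavy ones replaced by zero. Let $s_i\in\{\pm1\}$ be the sign of $a_i-1$, and let $\bar s$ be the average of the $s_i$. On each non-heavy eigenvector of $\Gamma$, give $\Phi$ the corresponding eigenvalue $1+\varepsilon s_i/2$. Then

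$$\|\Phi\|_F/\sqrt r\le\beta:=1+\varepsilon\bar s/2+\varepsilon^2/8\le2,$$

$$\operatorname{tr}(\Gamma\Phi)=\frac1r\sum_ia_i+\frac\varepsilon2\Big(\frac1r\sum_i|a_i-1|+\bar s\Big)\ge1-\delta^2+\frac\varepsilon2(\varepsilon-\delta^2+\bar s)\ge\beta+50\delta.$$

Since $\|MP\|\le\sqrt{L/r}$ and $h\le r$, (12) gives $\|z(p)-\xi\|\le3\delta$. Also $\|M\Phi g\|\le\frac32\|\xi\|\le2$. Take $t=1+5\delta$. By (13),

$$\langle Zc,M\Phi g\rangle\ge\operatorname{tr}(\Gamma\Phi)-6\delta-(1+10\delta)\beta-o(1)\ge20\delta.$$

Hence $\|Zc\|\ge10\delta$, and so

$$\langle Zc,\xi\rangle\ge\langle Zc,z(p)\rangle-3\delta\|Zc\|=\lambda\|c\|_1+\|Zc\|^2-3\delta\|Zc\|\ge\lambda\|c\|_1.$$

Comparing with (14) gives $\mathbb E\sqrt X\ge(1+5\delta)/(1+\delta)\ge1+3\delta$. Step (c) uses this program with probability $1/6$. So (7), with $a=1+\delta$ and $b=2\delta$, gives (P3).

*Case 2: the heavy eigenvalues sum to more than $\delta^2$.* For some $0\le j\le\log_2D$, the eigenvalues in $(2^jL/r,\,2^{j+1}L/r]$ have sum $\gamma\ge\delta^2/(2(j+1)^2)$. Let $\Phi=P$ be their projector. Then $h\ge\gamma d^{1/4}$, $r/h\ge2^jL/\gamma$, $\|MP\|^2\le2\gamma/h$ and $d^{-1/9}=o(\gamma)$.

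Choose a grid value $t$ between $\gamma\sqrt{r/h}/16$ and twice that number. The lower endpoint is at least $\sqrt{\gamma2^jL}/16$. Since $2^j/(j+1)^{10}$ is bounded below, a large $L$ ensures that such a $t$ exists and that $\gamma^2t\ge4$.

Because $P$ commutes with $\Gamma$, (12) gives

$$\langle Mx_p,\xi\rangle=\langle MPx_p,\xi\rangle\ge\|\xi\|^2-\delta\sqrt{2\gamma}\,\|\xi\|.$$

Thus $\langle z(p),\xi\rangle\ge0.9\gamma$. By (13), $\langle\nu,\xi\rangle\le\gamma/4+o(\gamma)$. Therefore $\langle Zc,\xi\rangle\ge\gamma/2$.

Combining this with (14) and $\|c\|_1\le1/(4\lambda)$ gives $\mathbb E\sqrt X\ge\gamma t\ge2\sqrt t$. By (7), $\mathbb E[X\mathbf 1\{X\ge t\}]\ge t$. Step (c) uses this program with probability at least $1/(6t)$, which gives (P3). ∎

### 3.5. Reusing a single pivot

Guessing a new inlier pivot in every round would take quasi-polynomial time. We can keep one pivot because each round reveals only the index of one atom, and (P2) survives a union bound over all sequences of indices.

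**Proof of Theorem 1.** It suffices to show that one run succeeds with probability $d^{-O(1)}$. Condition on reference points as in §3.2, and on $v_1,\dots,v_{2k}$ being inliers as in §3.3. These events have probability at least $\alpha^{2k}/2$.

*Balancing.* Consider an idealized run, in which the test $v_1\in H$ is replaced by $S\subset H$. Given the samples for the reference set and the dictionaries, its states are determined by the indices of the chosen atoms. So only finitely many subspaces $H$ can occur, and their family is independent of $v_1$. The real and idealized runs therefore coincide almost surely. In particular, $S\subset V$ throughout.

Replacing $V$ by $H$ lowers $r$ and does not increase $\Psi$. If $S\not\subset H$, then $H$ contains fewer than $d$ inliers, so halving its weights changes $\Psi$ by at most

$$\log(1-1/(4D))+d/m\le-1/(8D).$$

Thus balancing never increases $\Psi$. It ends within $D^2$ iterations whenever $\Psi\le\log(2/\alpha)$.

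*Exceptional rounds.* Call a state *final* if it satisfies the conclusion of the theorem. By Propositions 1 and 2, a flat state that is not final is productive.

Call a round in such a state *exceptional* if its dictionary is good but the pivot is not typical. Given the reference and dictionary samples, there are at most $RN^R=\exp(O(\log^3d))$ possible pairs of a state and a dictionary. Their family does not depend on the pivot. By (P2), the probability of ever meeting an exceptional round is negligible.

*Progress.* We claim that, for a large constant $C_1$,

$$\mathbb E\big[X^{C_1}\mathbf 1\{q\text{ is useful}\}\big]\ge2 \tag{15}$$

in each of two situations.

The first is a productive state with a good dictionary and a typical pivot. There (15) follows from (P3), because useful atoms have $X\ge1+\delta$.

The second is a state that is not flat, where the expectation also covers the dictionary. Apply (1) with $F=\Gamma$ and $F'=M$. With probability at least $\alpha c_0/3$, the uniform rule picks an inlier with

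$$X=r\|\Gamma x\|^2/\|Mx\|^2\ge c_0\sigma^2r\|\Gamma\|_F^2\ge c_0\sigma^2\sqrt d.$$

This gives (15) for $C_1\ge3K$.

Now fix the pivot, and let $C_2=C_1/c_1$. Define a process equal to $e^{-C_2\Psi}$ as long as all chosen atoms have been useful. Freeze it at $0$ if an atom is not useful or the run is abandoned. Freeze it at $2$ if a final state or an exceptional round occurs first.

By Lemma 1, a useful atom multiplies the process by at least $X^{C_1}$. By (15), (P1) and $e^{-C_2\Psi}\le1$, the process is a submartingale.

Each useful atom lowers $\Psi$ by at least $c_1\log(1+\delta)$, so the process is frozen within $O(\log d)<R$ rounds. It starts at no less than $(\alpha/2)^{C_2}$. It therefore ends at $2$ with probability at least $\frac12(\alpha/2)^{C_2}$. Averaging over the pivot and subtracting the negligible probability of an exceptional round completes the proof. ∎

## 4. Application to subspace clustering

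### 4.1. Clustering linear and affine subspaces

Let $\mathcal P=\alpha_0\mu_0+\sum_{i=1}^n\alpha_i\mu_i$ with $n\ge2$, where $\mu_i$ spans a subspace $S_i$ of dimension $d_i$. The outlier distribution $\mu_0$ gives measure zero to proper subspaces and is otherwise arbitrary. The algorithm is not given $n$ or the $d_i$.

**Theorem 2** *Fix $K,\varepsilon,\sigma$, and suppose $D\le d_i^K$ and $\alpha_i\ge d_i^{-K}$ for all $i\ge1$. Assume one of the following.*

*(i) Every $\mu_i$ is log-concave, and $\dim(S_i+S_j)>(1+\varepsilon)\max(d_i,d_j)$ for $i\ne j$.*

*(ii) Every $\mu_i$ is $\sigma$-smoothed, all $d_i$ are equal, and every $J$ of the subspaces are independent, where $n\ge J=\lfloor C_0\sigma^{-6}\rfloor+1$.*

*Then an algorithm using $D^{O(1)}$ samples and time returns exactly $S_1,\dots,S_n$, with probability $1-o(1)$ as $D\to\infty$. It labels every point correctly and identifies every outlier.*

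**Proof.** Apply Theorem 1 for every $d$ with $D^{1/K}\le d\le D$. With probability $1-o(1)$, each $S_i$ lies in a listed subspace $V_i$ that obeys the stated dimension bound. Under either assumption $V_i$ is proper. Under (i) it contains no other $S_j$. Under (ii) it contains fewer than $J$ of the subspaces, and these are independent.

Draw $D^{K+2}$ new points. With probability $1-o(1)$, each $S_j$ receives more than $d_j$ of them. Almost surely, the new points in a proper listed subspace $V$ are precisely those drawn from the $S_j\subset V$.

For each proper listed $V$, use Gaussian elimination to find the finest partition of these points into groups with independent spans, and record the spans. Any $d_j+1$ points from $S_j$ form a minimal dependent set, so the points of $S_j$ stay in one group. Hence every recorded span is a sum of true subspaces. Also, $S_i$ itself is recorded when $V=V_i$.

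No true subspace contains another, so the minimal recorded spans are exactly $S_1,\dots,S_n$. Almost surely, each inlier lies in exactly one of them and each outlier lies in none. ∎

Disjoint subspaces of equal dimension satisfy (i) with $\varepsilon=1/2$, whatever their angles. The subspaces may even share $99\%$ of their dimensions, if $\varepsilon$ is taken smaller.

Part (i) also covers affine subspaces. The map $y\mapsto(y,1)$ preserves log-concavity as defined in §2.1, so the theorem applies with its hypotheses read in homogeneous coordinates.

### 4.2. Clustering noisy data

Adding independent, full-dimensional, log-concave noise to a log-concave component gives a log-concave distribution that spans $\mathbb R^D$. We cluster such components by their shapes.

For positive definite $\Sigma,\Sigma'$, let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. For $0<s<1/2$, call the two matrices *$s$-close* if

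$$\lambda_{j+1}\le e^s\lambda_{D-j},\qquad j=\lfloor sD\rfloor.$$

This relation is symmetric and ignores scaling. By Weyl's inequalities, $s$-closeness followed by $s'$-closeness implies $(s+s')$-closeness.

For example, let $\Pi,\Pi'$ project onto two subspaces of equal dimension, and let $\rho^2$ be the noise variance. The nonzero eigenvalues of $\Pi-\Pi'$ are plus and minus the sines of the nonzero principal angles. So $\Pi+\rho^2I$ and $\Pi'+\rho^2I$ are not $\varepsilon$-close if more than $\varepsilon D$ of these sines exceed $(1+\rho^2)(e^\varepsilon-1)$. Any constant noise level is allowed, with $\varepsilon$ chosen accordingly.

**Theorem 3** *Fix $K$ and $0<\varepsilon<1/2$. Let $\mu_1,\dots,\mu_n$ be log-concave, with weights at least $D^{-K}$ and positive definite second moment matrices $\Sigma_i$, no two of which are $\varepsilon$-close. Let $\mu_0$ be arbitrary. Given any polynomial number of points to cluster, an algorithm using $D^{O(1)}$ further samples and time decides correctly, for all pairs of inliers simultaneously, whether they come from the same component. It succeeds with probability $1-o(1)$.*

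**Proof.** Put $s=\varepsilon/8$. On separate samples, apply Theorem 1 with $d=D$ and accuracy $s^2/10$. Each listed pair with $V=\mathbb R^D$ gives a candidate $\Lambda=(A^\top A)^{-1}$.

Let $\Lambda_i$ be a candidate satisfying (6) for $\mu_i$. At most $0.3sD$ eigenvalues of $D\Theta$ lie outside $[1-s/3,\,1+s/3]$. Hence $\Lambda_i$ is $s$-close to $\Sigma_i$.

Each point now selects a candidate by pairwise tests, in the manner of [9]. Suppose $\Lambda,\Lambda'$ are not $s$-close. Choose coordinates in which $\Lambda=I$ and $\Lambda'=\operatorname{diag}(\lambda_a)$, and let $y(a)$ be the coordinates of $y$. Let $I_+$ and $I_-$ index the largest and the smallest $\lfloor sD\rfloor+1$ eigenvalues. Define

$$T=\frac{\sum_{a\in I_+}y(a)^2}{\sum_{a\in I_-}y(a)^2},\qquad T'=\frac{\sum_{a\in I_+}y(a)^2/\lambda_a}{\sum_{a\in I_-}y(a)^2/\lambda_a}.$$

The point rejects $\Lambda$ if $|\log T|>s/2$, and rejects $\Lambda'$ if $|\log T'|>s/2$. Since $T'<e^{-s}T$, it rejects at least one of the two.

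For a point from $\mu_i$, each statistic that tests $\Lambda_i$ has the form $\|P_+Mx\|^2/\|P_-Mx\|^2$, where $P_\pm$ are orthogonal projectors of equal rank greater than $sD$. By (6), the ratio of the two expectations lies in $[e^{-s/4},e^{s/4}]$. By flatness and Fact 2, the point rejects $\Lambda_i$ with negligible probability. A union bound covers all points and all tests.

Assign to each point any candidate that it does not reject, if there is one. For a point from $\mu_i$, this candidate is $s$-close to $\Lambda_i$, and hence $2s$-close to $\Sigma_i$. Two points from the same component therefore receive $4s$-close candidates. Two points from different components do not, since otherwise their second moment matrices would be $8s$-close. ∎

## 5. Conclusions

We have shown that sparse representation, combined with reweighting, clusters polynomially many dependent subspaces in polynomial time with no condition on their angles. For log-concave data, a pairwise condition weaker than disjointness takes the place of independence. For smoothed data, it is enough that every constant number of subspaces be independent.

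The results are asymptotic in the dimension and the exponents are large, so they do not address the small subspaces of motion segmentation. They also concern an iterated algorithm and not the one-pass method of [13]. It remains open whether disjointness suffices in the smoothed model.
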